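# Second-order accuracy of full-sample bootstrap for high quantiles, tail probabilities, and the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the full-sample bootstrap for tail parameters estimated from $k$ upper order statistics, and show how to make it second-order accurate. In its usual form its error is of exact order $k^{-1/4}$, unless the influence function of the estimator vanishes at the threshold. Apart from the bias of the tail model, its two-sided percentile intervals overcover and its basic and $t$ intervals undercover, by explicit multiples of $k^{-1/2}$. If the resamples keep the original threshold, and a suitable studentized statistic is shifted by an explicit term, the coverage error falls to $k^{-1}$ up to logarithms, even for one-sided limits. The results hold for every real tail index and uniformly in the level of extrapolation. When the index is nonzero, the quantile or tail probability may be arbitrarily extreme.

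## 1. Introduction

An insurer or a bank that reports a confidence limit for a rare loss needs the stated confidence level to be close to the true one. Such limits are computed from the $k$ largest of $n$ observations, and $k$ is seldom large. If the bootstrap is used, three questions arise. (1) Is it more accurate than the normal approximation? (2) How do the percentile, basic, and $t$ intervals differ? (3) Can a one-sided limit have coverage error of order $k^{-1}$, as it would in a regular problem with $k$ observations (Hall, 1992)? This paper answers these questions for the tail index, high quantiles, and tail probabilities.

Litvinova and Silvapulle (2020) proved that the full-sample bootstrap is consistent for the moment estimators of these parameters, and de Haan and Zhou (2024) obtained a bootstrap expansion of the tail quantile process. Both are first-order results. In the simulations of the former paper, Efron's percentile interval did better than the other bootstrap intervals and the usual asymptotic interval. Consistency cannot account for such a ranking.

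The higher-order theory known to us for these semiparametric problems concerns heavy tails. Cheng and Peng (2001) and Haeusler and Segers (2007) gave Edgeworth expansions for Hill's estimator. Peng and Qi (2006) showed that the normal interval for a high quantile has a coverage error of logarithmic order. Closest to our subject, Guillou (2000) showed that the subsample bootstrap is not second-order accurate for the Pareto index, and repaired it by extrapolation. Resampling above an unchanged threshold is an established device (for example, Bacro and Brito, 1998). For a central sample quantile, the bootstrap is known to have error of order $n^{-1/4}$ (Singh, 1981; Falk and Reiss, 1989) and coverage error of order $n^{-1/2}$ (Falk and Kaufmann, 1991).

Our main contribution is a second-order accurate bootstrap confidence limit that applies to heavy, light, and bounded tails, uniformly in the level of extrapolation (Theorem 3.1). We also find the exact leading errors of the usual bootstrap (Theorems 3.2 and 3.3). Although tail estimators are built from averages of $k$ terms, the usual bootstrap inherits the slow rates of a sample quantile from the single order statistic that serves as threshold. Studentizing does not cure this.

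The proofs condition on the threshold, as Peng and Qi (2006) did for the original sample. The threshold of a resample has rank $k+O_P(k^{1/2})$ among the original observations. The usual bootstrap therefore averages the estimator over a stretch of its plot against $k$, and this plot is locally a random walk. Fixing the threshold removes the walk, but it makes the number of exceedances random. We show that the only second-order effect of this change is a shift, which can be estimated. Stopping rules have a comparable effect in parametric likelihood theory (Pierce and Bellio, 2006).

Section 2 gives notation and assumptions, Section 3 states the theorems, and Section 4 evaluates the constants. The proofs are in the Supplementary Materials that follow the references.

## 2. Notation, assumptions, and preliminaries

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Let $U(t)=F^{\leftarrow}(1-1/t)$. For the tail index $\gamma\in\mathbb R$, put $\gamma_+=\max(\gamma,0)$, $g=\min(\gamma,0)$, and
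$$h_\gamma(d)=\int_1^d t^{\gamma-1}dt,\qquad \dot h_\gamma(d)=\frac{\partial h_\gamma(d)}{\partial\gamma},\qquad w_\gamma(d)=d^{-\gamma}\dot h_\gamma(d).$$
The parameter of interest, $\theta$, is either $\gamma$ or the quantile $x(p)=U(1/p)$. Tail probabilities will be treated by inversion. Write $d=k/(np)$, $q(t)=tU'(t)/U(t)$, and
$$A(t)=\frac{tU''(t)}{U'(t)}+1-\gamma,\qquad A_n=\sup_{t\ge n/(2k)}\{|A(t)|+|q(t)-\gamma_+|\},\qquad \varepsilon_n=A_n+\frac kn .$$

**Condition A.** (A.1) For large $t$, $U$ is positive and twice continuously differentiable, with $U'>0$. (A.2) $k\to\infty$, and $k^{1/2+c}\varepsilon_n\to0$ for some $c>0$.

**Condition B.** $d\ge2$. If $\gamma=0$, then also $\log d\le(\log k)^{C_0}$ for a fixed $C_0$.

Condition A combines a von Mises condition with a slight strengthening of the customary requirement that the bias be negligible. It also keeps $k$ below $n^{2/3}$. Condition B concerns quantiles and tail probabilities only, and it puts no upper bound on $d$ when $\gamma\ne0$. In contrast, the standard first-order theory needs $\log d=o(k^{1/2})$. For tail probabilities it also needs $\gamma>-1/2$ and $w_\gamma(d)=o(k^{1/2})$ (de Haan and Ferreira, 2006, Sections 4.3 and 4.4).

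An event is *negligible* if its probability is $O(k^{-M})$ for every $M$. A quantity is $\tilde O(c_n)$ if, for some $C$, its modulus is at most $c_n(\log k)^C$ outside a negligible event. *All bounds in this paper are uniform over the $p$ that satisfy Condition B.*

Given a threshold $b>0$ and $K$ values not below it, let $M_j$ be the average of $(\log X-\log b)^j$ over these values, and let $D=K/(np)$. The moment estimators (Dekkers, Einmahl and de Haan, 1989) are
$$\hat\gamma_-=1-\tfrac12(1-M_1^2/M_2)^{-1},\quad \hat\gamma=M_1+\hat\gamma_-,\quad \hat a=bM_1(1-\hat\gamma_-),\quad \hat x(p)=b+\hat a\,h_{\hat\gamma}(D),$$
and $\hat p(x)=(K/n)\max\{0,1+\hat\gamma(x-b)/\hat a\}^{-1/\hat\gamma}$. For the original sample, $b=X_{n-k,n}$ and $K=k$.

We measure all errors on the scale of the tail index. For the tail index let $R(\theta)=\hat\gamma-\theta$. For a quantile let $R(\theta)$ solve
$$\theta=b+\hat a\,h_{\hat\gamma-R(\theta)}(D),\tag{2.1}$$
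with $R(\theta)=\infty$ if $\theta\le b$. In both cases $R$ is decreasing and vanishes at the estimate $\hat\theta$.

Let $c_0,c_1,c_2$ be the derivatives of $R(\theta)$ with respect to $\log K,M_1,M_2$, evaluated at $\theta=\hat\theta$. For a quantile,
$$c_0=\frac1{w_{\hat\gamma}(D)},\qquad c_j=\frac{\partial\hat\gamma}{\partial M_j}+\frac{h_{\hat\gamma}(D)}{\dot h_{\hat\gamma}(D)}\,\frac{\partial\log\hat a}{\partial M_j}\quad(j=1,2).\tag{2.2}$$
Define
$$\hat\sigma^2=c_0^2+\sum_{i,j=1}^2c_ic_j(M_{i+j}-M_iM_j),\qquad T(\theta)=\frac{K^{1/2}R(\theta)}{\hat\sigma},\qquad \hat r=\frac{c_0}{\hat\sigma},\qquad \hat\delta=\frac{\hat r}2+\frac{\partial\hat r}{\partial\log K}.\tag{2.3}$$
For the original sample, let $\hat\theta[t]$ be the solution of $T(\theta)=t$. It equals $\tilde\gamma=\hat\gamma-t\hat\sigma k^{-1/2}$ for the tail index, and $X_{n-k,n}+\hat a\,h_{\tilde\gamma}(d)$ for a quantile.

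Let $X_1^*,\dots,X_n^*$ be drawn with replacement from the full sample. We use this resample in two ways.

* The *usual bootstrap* takes $b=X^*_{n-k,n}$ and the $K=k$ largest resampled values. Its statistics are marked by $*$.
* The *fixed-threshold bootstrap* keeps $b=X_{n-k,n}$ and takes the $K=K^\circ$ resampled values that exceed it. Its statistics are marked by $\circ$.

Let $P^*$ denote probability given the sample. Let $t^*_\alpha$ and $t^\circ_\alpha$ be the $\alpha$-quantiles of $T^*(\hat\theta)$ and $T^\circ(\hat\theta)$ under $P^*$. A statistic may be given any value on the degenerate resamples for which it is undefined.

The constants in the theorems come from an influence function. Let $Z=h_g(e^E)$ with $E$ standard exponential, and let $m_j=EZ^j=j!/\prod_{i\le j}(1-ig)$. Put
$$I_-(x)=(1-g)^2(1-2g)\{\tfrac12(1-2g)(x^2-m_2)-2(x-m_1)\},$$
$$I_\gamma(x)=\gamma_+(x-m_1)+I_-(x),\qquad I_a(x)=(1-g)(x-m_1)-I_-(x)/(1-g).$$
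Let $I=I_\gamma$ for the tail index, and $I=I_\gamma+\{h_\gamma(d)/\dot h_\gamma(d)\}I_a+1/w_\gamma(d)$ for a quantile. Define
$$\sigma^2=EI(Z)^2,\qquad r=EI(Z)/\sigma,\qquad s=(1-r^2)^{1/2},\qquad \kappa=-I(0)/\sigma .$$
Thus $|\kappa|$ is the standardized jump of the influence function at the threshold.

The functions $h_\gamma/\dot h_\gamma$, $1/\dot h_\gamma$ and $1/w_\gamma$ are bounded on $[2,\infty)$, and $I_\gamma,I_a$ are linearly independent. Hence $\sigma$, $1/\sigma$, $1/s$ and $\kappa$ are bounded uniformly in $d$.

Finally, let $N$ be standard normal, with distribution function $\Phi$, density $\phi$ and quantiles $z_\alpha$, and put
$$\Upsilon(z)=E|rz+sN|-s/\sqrt\pi\ \ge\ (\sqrt2-1)s/\sqrt\pi .$$

## 3. Asymptotic accuracy of bootstrap

**Theorem 3.1.** *Suppose that Conditions A and B hold. There are nonrandom numbers $\beta_n=O(k^{1/2}A_n)$ such that, for each $\alpha\in(0,1)$, the limit $\hat\theta_\alpha=\hat\theta[t^\circ_\alpha-k^{-1/2}\hat\delta]$ satisfies*
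$$P(\theta\ge\hat\theta_\alpha)=\Phi(z_\alpha-\beta_n)+\tilde O(k^{-1}+\varepsilon_n).$$

The number $\beta_n$ is the standardized bias of the tail model. It is the same in all four theorems, and none of the methods studied here removes it. If $A_n=O(k^{-3/2})$ and $k^2=O(n)$, the one-sided coverage is $\alpha+\tilde O(k^{-1})$. For the two-sided interval $[\hat\theta_{1-\alpha/2},\hat\theta_{\alpha/2}]$, the same accuracy needs only $A_n=O(k^{-1})$ and $k^2=O(n)$.

For the tail probability $p=1-F(x)$ at a given $x$, take the set of all $p'\le k/(2n)$ whose interval for $x(p')$ contains $x$. This set contains $p$ exactly when the interval for $x(p)$ covers. Theorem 3.1 therefore applies to it, including in ranges where $\hat p(x)/p$ does not tend to one.

We turn to the usual bootstrap.

**Theorem 3.2.** *Suppose that Conditions A and B hold, and fix $z\in\mathbb R$. Then $P\{T(\theta)-\beta_n\le z\}=\Phi(z)+\tilde O(k^{-1/2})$, whereas*
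$$k^{1/4}\big[P^*\{T^*(\hat\theta)\le z\}-P\{T(\theta)-\beta_n\le z\}\big]=\kappa\,\phi(z)\Upsilon(z)^{1/2}N_n+o_P(1),$$
*where $N_n$ converges in distribution to $N$.*

Unless $\kappa\to0$, the usual bootstrap thus approximates the law of the studentized statistic less well than the normal law does.

In the next two theorems, $z=z_{1-\alpha/2}$ and
$$\mathcal C_n=\Phi(z-\beta_n)-\Phi(-z-\beta_n)=1-\alpha+O(kA_n^2).$$
The *percentile interval* runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\gamma^*$, $\hat x^*(p)$, or $\hat p^*(x)$. The *$t$ interval* runs from $\hat\theta[t^*_{1-\alpha/2}]$ to $\hat\theta[t^*_{\alpha/2}]$, and is inverted as above for a tail probability. The *basic interval* uses the quantiles of $\hat\gamma^*-\hat\gamma$, $\hat x^*(p)-\hat x(p)$, or $\log\{\hat p^*(x)/\hat p(x)\}$ as critical values for the corresponding estimation error.

**Theorem 3.3.** *Suppose that Conditions A and B hold.*

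*(i) The percentile interval has coverage*
$$\mathcal C_n+2z\phi(z)\,\kappa^2\frac{s}{\sqrt\pi}\,k^{-1/2}+\tilde O(k^{-3/4}+\varepsilon_n).$$

*(ii) The $t$ interval has coverage*
$$\mathcal C_n-2z\phi(z)\,\kappa^2\,\Upsilon(z)\,k^{-1/2}+\tilde O(k^{-3/4}+\varepsilon_n).$$

*(iii) The expansion in (ii) holds for the basic interval for $\gamma$. It holds for the basic intervals for $x(p)$ and $p$ if $w_\gamma(d)\le(\log k)^{C_0}$.*

By (A.2), the remainders are $o(k^{-1/2})$. The signs of the $k^{-1/2}$ terms do not depend on $F$, $p$, or $\alpha$.

**Theorem 3.4.** *Suppose that Conditions A and B hold.*

*(i) The normal interval $\{\theta:|T(\theta)|\le z\}$ has coverage $\mathcal C_n+\tilde O(k^{-1}+\varepsilon_n)$.*

*(ii) Let $\gamma>0$, $d\to\infty$, and $\log d\le(\log k)^{C_0}$. The usual asymptotic intervals, which treat*
$$\frac{k^{1/2}\{\hat x(p)-x(p)\}}{\hat a\,\dot h_{\hat\gamma}(d)(1+\hat\gamma^2)^{1/2}}\qquad\text{or}\qquad\frac{k^{1/2}(p/\hat p-1)}{w_{\hat\gamma}\{k/(n\hat p)\}(1+\hat\gamma^2)^{1/2}}$$
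*as standard normal, have coverage*
$$1-\alpha+\frac{2z\phi(z)(1-\gamma)}{(1+\gamma^2)\log d}+O\{(\log d)^{-2}\}.$$

In the setting of (ii), with $\gamma\neq1$, the usual bootstrap improves on the usual asymptotic interval by replacing a logarithmic error with a power of $k$. It does not improve on the normal interval in (i).

For $\gamma>0$, setting $\hat\gamma_-\equiv0$ gives the Hill and Weissman estimators. Theorems 3.1–3.3 and 3.4(i) hold for them, with $I_-\equiv0$ and the same proofs. For Hill's estimator, $\kappa=1$ and $r=0$. For Weissman's, $r=(1+\log^2d)^{-1/2}$ and $\kappa=r(\log d-1)$.

## 4. Application to some standard models

For the moment estimator of the tail index, $r=0$ and
$$\kappa^2=\frac{(1-\gamma)^2}{1+\gamma^2}\quad(\gamma\ge0),\qquad \kappa^2=\frac{(1-2\gamma)(1-3\gamma)(1-4\gamma)}{1-\gamma+6\gamma^2}\quad(\gamma<0).$$
For quantiles and tail probabilities these are the limits as $d\to\infty$, except that the last denominator becomes $1-3\gamma+4\gamma^2$.

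At the 95% level with $r=0$, the terms in Theorem 3.3 are $+0.129\kappa^2k^{-1/2}$ and $-0.054\kappa^2k^{-1/2}$. The table gives $\kappa^2$ for the tail index in the models simulated by Litvinova and Silvapulle (2020).

| Model | Fréchet(1) | Fréchet(2), $t(2)$ | $t(4)$ | $t(8)$ | normal, exponential | beta(2,10) | beta(1,2) |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 1 | 1/2 | 1/4 | 1/8 | 0 | −1/10 | −1/2 |
| $\kappa^2$ | 0 | 0.20 | 0.53 | 0.75 | 1 | 1.88 | 5 |

Bias can only lower two-sided coverage, since $\mathcal C_n\le1-\alpha$. The percentile term works against this loss, and the basic and $t$ terms add to it. This agrees with the preference for the percentile interval reported in that study. We have run no new simulations, and at the sample sizes used there the higher-order terms need not be small.

---

# Supplementary Materials

Below, $N$ is a standard normal vector of the appropriate dimension, with density $\phi$. The letter $Q$ denotes a quadratic form, possibly vector-valued. The letter $\Lambda$ denotes a polynomial that is unchanged when all its arguments change sign. Both are nonrandom, have bounded degree and $\tilde O(1)$ coefficients, and may differ between occurrences.

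By Markov's inequality, an event that is negligible for the sample and resample jointly has $P^*$-probability at most $k^{-2}$ outside a negligible set of samples. We use this without further comment.

## S1. Some known results on order statistics and characteristic functions

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\tau_i=\log(k/\Gamma_i)$.

**(K1)** The total variation distance between $(\Gamma_1,\dots,\Gamma_{2k})$ and $n$ times the $2k$ smallest of $n$ independent uniform variables is $O(k/n)$ (Diaconis and Freedman, 1987, applied to uniform spacings).

**(K2)** (Rényi's representation.) The variables $E_i=i(\tau_i-\tau_{i+1})$ are independent standard exponentials, and $(E_1,\dots,E_i)$ is independent of $\Gamma_{i+1}$. The differences $\tau_1-\tau_{i+1},\dots,\tau_i-\tau_{i+1}$ are functions of $E_1,\dots,E_i$ and form an ordered standard exponential sample.

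**(K3)** Let a random vector $Y$ have mean zero, identity covariance, $E|Y|^4\le C$, and characteristic function $\chi$. There are constants $c,C'>0$, depending only on $C$ and the dimension, such that for $|t|\le cK^{1/2}$,
$$\Big|\chi(tK^{-1/2})^K-e^{-|t|^2/2}\Big\{1+\frac{E(\mathrm i\,t^\top Y)^3}{6K^{1/2}}\Big\}\Big|\le \frac{C'}{K}(1+|t|^6)e^{-|t|^2/4}$$
(Bhattacharya and Ranga Rao, 1976, Section 9).

**(K4)** Since $Z$ has a density, the characteristic function of $(Z,Z^2,\dots,Z^8)$ is bounded away from one in modulus outside each neighbourhood of zero (Bhattacharya and Ghosh, 1978, Lemma 2.2).

Let $(\Gamma_i')$ be an independent copy of $(\Gamma_i)$. We take the $i$th largest observation to be $U(n/\Gamma_i)$, and the $i$th largest resampled value to be the $\lceil\Gamma_i'\rceil$th largest observation. This would be exact with scaled uniform order statistics in place of the Poisson points. Outside a negligible event, only the first $2k$ points of each sequence are used. By (K1), the replacement changes probabilities and $P^*$-probabilities by $O(k/n)$ plus a negligible amount, which the remainders absorb.

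The two bootstraps now have the following structure.

**(R1)** $K^\circ$ is Poisson with mean $k$. Given $K^\circ$, the values used are independent draws from the $k$ largest observations.

**(R2)** Given $\Gamma'_{k+1}=\nu$, the threshold of the usual bootstrap is the $(\lfloor\nu\rfloor+1)$th largest observation. The $k$ values used are independent. Each equals any given one of the $\lfloor\nu\rfloor$ largest observations with probability $1/\nu$, and equals the threshold otherwise.

Let $l=k^{-1/2}\lceil k^{1/2}\log k\rceil$ and $k_\pm=k\pm lk^{1/2}$. Outside a negligible event, $K^\circ$ and $\Gamma'_{k+1}$ lie in $[k_-,k_+]$.

## S2. Preliminary lemmas

Put $U_0=U(n/k)$, $q_0=q(n/k)$, $a_0=q_0U_0$, and $L=\log d$. Summarize a threshold and its $K$ values by the *state*
$$y=(u,\xi,\mu_1,\dots,\mu_8),\qquad u=\log(K/k),\quad \xi=q_0^{-1}\log(b/U_0),\quad \mu_j=M_j/q_0^j .$$
Let $\mathbf m=(m_1,\dots,m_8)$ and $y_0=(0,0,\mathbf m)$.

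Call a function *regular* at a base point if its derivatives up to any fixed order are $\tilde O(1)$ on a ball of radius $(\log k)^{-C}$ about that point, for some $C$. The base values are $y_0$ for a state, $\gamma_+$ for $q_0$, and $\gamma$ for the number $\gamma_d$ below.

**Lemma S2.1.**

*(a) If $R$ is computed from a state $y$ and $\hat\theta'$ from a state $y'$, then $R(\hat\theta')$ is a regular function of $(y,y',q_0)$. Also $\hat\sigma$, $1/\hat\sigma$, $\hat r$ and $\hat\delta$ are regular functions of $(y,q_0)$.*

*(b) For the true $\theta$, $R(\theta)$ is a regular function of $(y,q_0,\gamma_d)$, where $\gamma_d$ is nonrandom and $|\gamma_d-\gamma|\le A_n$. Its gradient at the base point is $O(1)$.*

*(c) If $w_\gamma(d)=\tilde O(1)$, then $\{\hat x(p)-x(p)\}/\{a_0\dot h_\gamma(d)\}$ and $\log(\hat p/p)/w_\gamma(d)$ are regular functions of $(y,q_0,\gamma_d)$. At the base point they vanish and have the same gradient as $R(\theta)$.*

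*Proof.* The quantities
$$\frac{b-U_0}{a_0}=\frac{e^{q_0\xi}-1}{q_0},\qquad \frac{\hat a}{a_0}=e^{q_0\xi}\mu_1(1-\hat\gamma_-),\qquad \hat\gamma=q_0\mu_1+\hat\gamma_-\tag{S2.1}$$
are analytic in $(y,q_0)$, and equal $0,1,\gamma$ at the base point. This settles the case of the tail index, with $\gamma_d=\gamma$.

For a quantile, write $b,a$ for the first two quantities in (S2.1), and use primes for $y'$. Then $G=\hat\gamma-R(\hat\theta')$ solves
$$b+a\,h_G(de^u)-b'-a'h_{\gamma'}(de^{u'})=0 .$$
We normalize this equation in three cases.

* If $\gamma<0$, leave it as it is. Its $G$-derivative at the base point is $\dot h_\gamma(d)\ge\dot h_\gamma(2)$.
* If $\gamma>0$, put $G=\gamma'+t/L$ and divide by $d^{\gamma'}$. The left side becomes
$$(a/G)e^{t+uG}-(a'/\gamma')e^{u'\gamma'}+d^{-\gamma'}(b-b'-a/G+a'/\gamma').$$
Its $t$-derivative at the base point is $w_\gamma(d)/L$, which is bounded away from zero.
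* If $\gamma=0$, put $G=t/L$ and $\gamma'=t'/L$, and divide by $L$. The left side becomes
$$\frac{b-b'}L+a\int_0^{1+u/L}e^{tx}dx-a'\int_0^{1+u'/L}e^{t'x}dx .$$
Its $t$-derivative at the base point is $1/2$.

In each case the derivatives of the normalized left side are bounded on a fixed neighbourhood, uniformly in $d\ge2$. The implicit function theorem gives the same property for the solution. For $\gamma=0$, undoing the substitution costs powers of $L=\tilde O(1)$. This proves (a), since $\hat\sigma$ equals $\sigma$ at the base point.

The definition of $A$ gives
$$\frac{x(p)-U_0}{a_0}=\int_0^L\exp\Big[\int_0^t\{\gamma+A(e^vn/k)\}\,dv\Big]dt=h_{\gamma_d}(d)$$
for some $\gamma_d$ within $A_n$ of $\gamma$. So (b) is the case $(u',b',a',\gamma')=(0,0,1,\gamma_d)$. The gradient is bounded because $h_\gamma/\dot h_\gamma$, $1/\dot h_\gamma$ and $1/w_\gamma$ are bounded.

In (c) we have $L=\tilde O(1)$. The first function, say $\Theta$, is regular by direct differentiation, and (2.1) gives its gradient. The number $\log(\hat p/p)$ is the amount that must be subtracted from $u$ to make $\Theta$ vanish. Since $\partial_u\Theta=1/w_\gamma(d)$ at the base point, the implicit function theorem gives the rest. ∎

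Let $\rho(y,y')$, $\sigma(y)$ and $r(y)$ denote $R(\hat\theta')$, $\hat\sigma$ and $\hat r$ at $q_0=\gamma_+$. Put
$$\psi(y,y')=\rho(y,y')/\sigma(y),\qquad \lambda=(\lambda_u,\lambda_\xi,\lambda_\mu)=\nabla_y\psi(y_0,y_0),\qquad \delta=r/2+\partial_ur(y_0).$$
These functions do not involve $\mu_5,\dots,\mu_8$, and $\psi(y,y)=0$. Differentiating (S2.1) and using (2.2) shows that $I(x)/\sigma=\lambda_u+\sum_j\lambda_{\mu_j}(x^j-m_j)$.

Let $\ell(\tau)=h_g(e^\tau)$ and $y(\tau)=(-\tau,\ell(\tau),(e^{jg\tau}m_j)_j)$. At this state, with $q_0=\gamma_+$, the quantities (S2.1) are $h_\gamma(e^\tau)$, $e^{\gamma\tau}$ and $\gamma$. Since $h_\gamma(e^\tau)+e^{\gamma\tau}h_\gamma(de^{-\tau})=h_\gamma(d)$, all the states $y(\tau)$ give the same estimate. Hence
$$\psi(y,y(\tau))=\psi(y,y_0),\qquad \psi(y(\tau),y_0)=0 .\tag{S2.2}$$

Define $\mathbf t=(0,1,(jgm_j)_j)$ and $\mathbf f=(0,-1,(jm_{j-1})_j)$. Because $(1-jg)m_j=jm_{j-1}$, we have $\mathbf t+\mathbf f=y_0$. Differentiating the second identity in (S2.2) now gives
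$$\lambda^\top\mathbf t=\lambda_u=r,\qquad \lambda^\top\mathbf f=\kappa .\tag{S2.3}$$

The states of the sample and the resamples are computed from the numbers $\ell_n(\tau_i)$, where $\ell_n(\tau)=q_0^{-1}\log\{U(e^\tau n/k)/U_0\}$. Let $\hat y,y^*,y^\circ$ be the *ideal states* obtained by using $\ell(\tau_i)$ instead.

**Lemma S2.2.** *We have $\hat\delta=\delta+\tilde O(k^{-1/2})$. There is a nonrandom $\beta_n=O(k^{1/2}A_n)$ such that, with errors $\tilde O(A_n)$,*
$$T(\theta)=k^{1/2}\psi(\hat y,y_0)+\beta_n,\qquad T^\circ(\hat\theta)=(K^\circ)^{1/2}\psi(y^\circ,\hat y),$$
$$T^*(\hat\theta)=k^{1/2}\psi(y^*,\hat y),\qquad k^{1/2}R^*(\theta)/\sigma=k^{1/2}\rho(y^*,y_0)/\sigma+\beta_n .$$

*Proof.* On the scale of the $\tau_i$, each of the three data sets consists of a threshold $\tau=\tilde O(k^{-1/2})$ and $K$ excesses. Outside a negligible event, the excesses are at most $\log^2k$. Their empirical distribution function is within $\tilde O(k^{-1/2})$ of the exponential one. This follows from (K2), (R1), (R2) and the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the sample at every rank in $[k_-,k_+]$ and then to the resample. In particular, the ideal states are $y_0+\tilde O(k^{-1/2})$.

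We have $\ell_n(0)=0$ and $\ell_n'(0)=1$. On $[-\log2,\infty)$, we also have $\ell_n''/\ell_n'=g+A-(q-\gamma_+)=g+O(A_n)$. Therefore
$$f_j(\tau,x)=\{\ell_n(\tau+x)-\ell_n(\tau)\}^j-\{\ell(\tau+x)-\ell(\tau)\}^j$$
and its first derivatives are $O\{A_n(1+x)^{j+1}\}$ for $|\tau|\le1/2$ and $0\le x\le\log^2k$.

After an integration by parts, the actual $\mu_j$ exceeds the ideal one by
$$\int_0^{\log^2k}f_j(0,x)e^{-x}dx+\tilde O(A_nk^{-1/2}).$$
The integral is $O(A_n)$ and is the same for all three data sets. The coordinate $\xi$ changes by $\tilde O(A_n/k)$.

Thus the arguments in Lemma S2.1, including $q_0$ and $\gamma_d$, differ from their ideal values by a nonrandom vector of size $O(A_n)$, plus $\tilde O(A_nk^{-1/2})$. They all lie within $\tilde O(k^{-1/2})$ of the base point. So $R/\hat\sigma$ and $R/\sigma$ change by the inner product of that vector with their common gradient at the base point, plus $\tilde O(A_nk^{-1/2})$.

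For the statistics evaluated at $\theta$, define $k^{-1/2}\beta_n$ to be this inner product. For those evaluated at $\hat\theta$ it is zero, because $R(\hat\theta')$ vanishes whenever $y=y'$, whatever $q_0$. The statement on $\hat\delta$ follows from regularity. ∎

Write $W\approx[H]$ if, after an $\tilde O(k^{-1})$ perturbation of the random vector $W$, its law is within $\tilde O(k^{-1})$ in total variation of the signed measure with density $\phi(w)\{1+k^{-1/2}H(w)\}$. Stirling's formula gives, with no perturbation,
$$k^{1/2}\tau_{k+1}\approx[v^3/6-v],\qquad k^{-1/2}(\Gamma'_{k+1}-k)\approx[v^3/3].\tag{S2.4}$$

For real $\nu\in[k_-,k_+]$, let $\mathcal P_\nu$ be the law of an ideal excess in (R2). With $i=\lfloor\nu\rfloor$, it puts mass $1/\nu$ on each of $\ell(\tau_1)-\ell(\tau_{i+1}),\dots,\ell(\tau_i)-\ell(\tau_{i+1})$, and the rest on zero.

For a law $\mathcal P$, let $\mu(\mathcal P)$ be the mean of $(x,\dots,x^8)$ under $\mathcal P$, and let $\mathbf C(\mathcal P)$ be the lower triangular Cholesky factor of its covariance matrix. For the law of $Z$ we write simply $\mathbf C$.

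**Lemma S2.3.** *Let $K\in[k_-,k_+]$, and let $\mathcal P$ be the law of $Z$ or one of the $\mathcal P_\nu$. Write the mean of $K$ independent copies of $(x,\dots,x^8)$ under $\mathcal P$ as $\mu(\mathcal P)+K^{-1/2}\mathbf C(\mathcal P)\zeta$. Then $\zeta=\tilde O(1)$ and $\zeta\approx[H_1]$, where $H_1$ is an odd cubic polynomial depending only on $g$. For the $\mathcal P_\nu$ this holds given the sample, uniformly in $\nu$, outside a negligible event.*

*Proof.* Note that $\ell(\tau+x)-\ell(\tau)=e^{g\tau}\ell(x)$. Apart from a scale factor $1+\tilde O(k^{-1/2})$ and an atom of mass $O(1/k)$, $\mathcal P_\nu$ is therefore the empirical law of $\lfloor\nu\rfloor$ copies of $Z$. Truncation at $\log^2k$ and Hoeffding's inequality show that its first 32 moments are within $\tilde O(k^{-1/2})$ of those of $Z$, and that $\zeta=\tilde O(1)$.

The empirical and true characteristic functions of $(Z,\dots,Z^8)$ have Lipschitz constants $\tilde O(1)$. By Hoeffding's inequality on a grid of mesh $1/k$, they differ by $\tilde O(k^{-1/2})$ on $|t|\le k$. By (K4), the characteristic function of $\zeta$ is then exponentially small in $k$ for $cK^{1/2}\le|t|\le k\log k$.

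For $|t|\le cK^{1/2}$ use (K3). Replacing $K$ by $k$, and the third moments by those under the law of $Z$, costs $\tilde O(k^{-1})$.

Now add an independent $N/k$ to $\zeta$, which suppresses the range $|t|>k\log k$. By Fourier inversion, the density of the sum is $\phi(1+k^{-1/2}H_1)+\tilde O(k^{-1})$ uniformly. Integration over a ball of radius $\tilde O(1)$ completes the proof. ∎

**Lemma S2.4.** *Let $W\approx[H]$ with $H$ an odd polynomial. Let $e$ be a unit vector, and let $\Pi$ be a polynomial of bounded degree with $\tilde O(1)$ coefficients. Uniformly in $z$,*
$$P\{e^\top W+k^{-1/2}\Pi(W)\le z\}=\Phi(z)+k^{-1/2}\big[E\{H(N);e^\top N\le z\}-\phi(z)E\{\Pi(N)\mid e^\top N=z\}\big]+\tilde O(k^{-1}).$$
*The bracket is $\phi(z)$ times a polynomial in $(z,e)$. This polynomial is even in $z$ if $\Pi$ is even.*

*Proof.* We may use the signed density and restrict it to $|w|\le\log k$. We may also assume $|z|\le2\log k$. Write $w=xe+w'$ with $w'\perp e$. For each $w'$, the event differs from $\{x\le z-k^{-1/2}\Pi(ze+w')\}$ on a set of $x$ of length $\tilde O(k^{-1})$. Integrating over $x$ and then over $w'$ gives the expansion.

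Finally, $E\{H(N)\mid e^\top N=x\}$ is an odd polynomial in $x$. Its integral against $\phi$ up to $z$ is therefore $\phi(z)$ times an even polynomial. ∎

The expansion has a bounded derivative. Hence adding a remainder $\tilde O(c_n)$ to the statistic adds $\tilde O(c_n)$ to the error.

Let $Y_\nu=(0,\ell(\tau_{\lfloor\nu\rfloor+1}),\mu(\mathcal P_\nu))$, so that $Y_k=\hat y$, and let $S=k^{1/2}(\hat y-y_0)$. For an integer $i\in[k_-,k_+]$, (K2) and Lemma S2.3 give
$$Y_i=\big(0,\ \ell(\tau_{i+1}),\ \operatorname{diag}(e^{jg\tau_{i+1}})(\mathbf m+i^{-1/2}\mathbf C\zeta_i)\big),\qquad \zeta_i\approx[H_1],\tag{S2.5}$$
where $\zeta_i$ is a function of $E_1,\dots,E_i$.

For $\nu=k+vk^{1/2}$ with $|v|\le l$, define the rescaled random walk
$$B(v)=k^{-1/4}\Big\{\sum_{i\le\nu}E_i-\sum_{i\le k}E_i-(\nu-k)\Big\},$$
and put $B(v)=0$ for $|v|>l$. By Bernstein's inequality, $\sup|B|=\tilde O(1)$.

**Lemma S2.5.** *Uniformly for $\nu=k+vk^{1/2}$ with $|v|\le l$,*
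$$k^{1/2}(Y_\nu-Y_k)=-v\,\mathbf t+k^{-1/4}B(v)\,\mathbf f+k^{-1/2}Q(v,S)+\tilde O(k^{-3/4}).$$

*Proof.* In passing from $Y_{i-1}$ to $Y_i$, the threshold $\xi$ drops by $(1+g\xi)E_i/i+\tilde O(k^{-2})$, because $\ell'=1+g\ell$. A zero excess is appended, and all $i$ excesses increase by this amount. The binomial theorem gives
$$Y_i-Y_{i-1}=i^{-1}\mathbf a(Y_{i-1})+i^{-1}(E_i-1)\,\mathbf f(Y_{i-1})+\tilde O(k^{-2}),\tag{S2.6}$$
where
$$\mathbf f(y)=(1+g\xi)(0,-1,(j\mu_{j-1})_j),\qquad \mu_0=1,\qquad \mathbf a(y)=\mathbf f(y)-(0,0,\mu).$$
Note that $\mathbf f(y_0)=\mathbf f$ and $\mathbf a(y_0)=-\mathbf t$.

Let $\nu$ be an integer, and sum (S2.6) between $k$ and $\nu$. There are $\tilde O(k^{1/2})$ steps, each of size $\tilde O(k^{-1})$. So the sequence $i^{-1}\mathbf f(Y_{i-1})-k^{-1}\mathbf f$ has supremum and total variation $\tilde O(k^{-3/2})$. By summation by parts, the second terms of (S2.6) add up to $k^{-3/4}B(v)\mathbf f+\tilde O(k^{-5/4})$.

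It follows that $Y_\nu=y_0+k^{-1/2}(S-v\mathbf t)+\tilde O(k^{-3/4})$. Insert this in the first terms of (S2.6). With $\mathbf a'$ the Jacobian at $y_0$, they add up to
$$-k^{-1/2}v\,\mathbf t+k^{-1}\{v\,\mathbf a'S+\tfrac12v^2(\mathbf t-\mathbf a'\mathbf t)\}+\tilde O(k^{-5/4}).$$
This proves the lemma for integers.

Adding a fractional part $f$ to $\nu$ changes the left side by $-k^{-1/2}fy_0$ and the right side by $-k^{-1/2}f(\mathbf t+\mathbf f)$, up to $\tilde O(k^{-1})$. These two changes are equal. ∎

## S3. Proofs of theorems

### S3.1 The fixed-threshold bootstrap

*Proof of Theorem 3.1.* We expand the sample statistic and the resample statistic, and show that the expansions agree.

Let $\tau=\tau_{k+1}$ and $W=(W_0,\zeta_k)$, where $W_0=k^{1/2}\tau$. The two components of $W$ are independent by (K2). By (S2.5),
$$\hat y=y(\tau)+k^{-1/2}\big(W_0,\ 0,\ \operatorname{diag}(e^{jg\tau})\mathbf C\zeta_k\big).$$
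Use (S2.2) to replace $\psi(\hat y,y_0)$ by $\psi(\hat y,y(\tau))$, and expand the first argument about $y(\tau)$. This gives
$$k^{1/2}\psi(\hat y,y_0)=e(\tau)^\top W+k^{-1/2}Q_0(W)+\tilde O(k^{-1}).$$
Here $Q_0(w_0,w')$ is half the Hessian form of $\psi(\cdot,y_0)$ at $y_0$, evaluated at $(w_0,0,\mathbf Cw')$.

By the definition of $\hat\sigma$, $e(\tau)$ is a unit vector for every $\tau$, and its first coordinate is $r(y(\tau))$. Write $e=e(0)=(r,\mathbf C^\top\lambda_\mu)$ and $\dot e=e'(0)$. Then $\dot e\perp e$.

By (2.2) and (S2.1), $r(y)$ does not depend on $\xi$. If $g<0$ then $\gamma_+=0$, and $r(y)$ is also unchanged when each $\mu_j$ is multiplied by $e^{jg\tau}$. Therefore $r(y(\tau))=r(-\tau,0,\mathbf m)$ in all cases. The first coordinate of $\dot e$ is thus
$$\dot e_0=-\partial_ur(y_0)=r/2-\delta .$$

Put $\bar W=(W_0+\tfrac12k^{-1/2},\zeta_k)$. By (S2.4), $\bar W\approx[H]$ with $H(v,w')=v^3/6-v/2+H_1(w')$. Moreover,
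$$k^{1/2}\psi(\hat y,y_0)+k^{-1/2}\delta=e^\top\bar W+k^{-1/2}\{Q_0(\bar W)+\bar W_0\,\dot e^\top\bar W-\dot e_0\}+\tilde O(k^{-1}).$$
Since $\dot e\perp e$, we have $E(N_0\,\dot e^\top N\mid e^\top N)=\dot e_0$. So the last two terms in braces contribute nothing in Lemma S2.4.

Let $\Psi$ be the expansion in that lemma for $(H,e,Q_0)$. By Lemma S2.2, uniformly in $z$,
$$P\{T(\theta)-\beta_n+k^{-1/2}\hat\delta\le z\}=\Psi(z)+\tilde O(k^{-1}+\varepsilon_n).\tag{S3.1}$$

For the resample, put $v(j)=j^{1/2}\log(j/k)$. By (R1) and Lemma S2.3,
$$y^\circ=\hat y+(K^\circ)^{-1/2}\big(v(K^\circ),\ 0,\ \mathbf C(\mathcal P_k)\zeta\big),$$
where $\zeta\approx[H_1]$ given the sample and $K^\circ$. With $W^\circ=(v(K^\circ),\zeta)$, expansion about $\hat y$ gives
$$(K^\circ)^{1/2}\psi(y^\circ,\hat y)=\hat e^\top W^\circ+k^{-1/2}Q_0(W^\circ)+\tilde O(k^{-1}).\tag{S3.2}$$
The form $Q_0$ is the same as before. The unit vector $\hat e=e+\tilde O(k^{-1/2})$ is determined by the sample.

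It remains to deal with the discreteness of $K^\circ$. For $j\in[k_-,k_+]$, Stirling's formula gives
$$P(K^\circ=j)=\phi(v)\{1+k^{-1/2}(v^3/6-v/2)+\tilde O(k^{-1})\}\,v'(j),\qquad v=v(j).$$
Condition on $v(K^\circ)=v$ and apply Lemma S2.4 to $\zeta$. The probability that (S3.2) is at most $z$ becomes $f(v)+\tilde O(k^{-1})$. Because $s$ is bounded away from zero, $f,f',f''$ are $\tilde O(1)$ on the relevant range.

By the midpoint rule, the sum over $j$ may be replaced by the corresponding integral. There are $\tilde O(k^{1/2})$ terms, each with error $\tilde O(k^{-3/2})$. We may thus compute as if $W^\circ\approx[H]$. Lemma S2.4 then gives the expansion for $(H,\hat e,Q_0)$, which differs from $\Psi$ by $\tilde O(k^{-1})$. Hence, uniformly in $z$,
$$P^*\{T^\circ(\hat\theta)\le z\}=\Psi(z)+\tilde O(k^{-1}+\varepsilon_n).$$

It follows that $t^\circ_\alpha=t_\alpha+\tilde O(k^{-1}+\varepsilon_n)$, where the nonrandom number $t_\alpha=z_\alpha+\tilde O(k^{-1/2})$ solves $\Psi(t_\alpha)=\alpha$.

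The event $\{\theta\ge\hat\theta_\alpha\}$ is $\{T(\theta)+k^{-1/2}\hat\delta\le t^\circ_\alpha\}$. By (S3.1), its probability is $\Psi(t_\alpha-\beta_n)+\tilde O(k^{-1}+\varepsilon_n)$. Finally, $\Psi(t_\alpha-\beta_n)=\Phi(z_\alpha-\beta_n)+\tilde O(k^{-1/2}|\beta_n|)$, and $k^{-1/2}\beta_n=O(A_n)$. ∎

Since $Q_0$ is even, (S3.1) also gives, uniformly in $z$,
$$P\{T(\theta)-\beta_n\le z\}=\Phi(z)+k^{-1/2}\phi(z)\Lambda(z)+\tilde O(k^{-1}+\varepsilon_n).\tag{S3.3}$$

### S3.2 The usual bootstrap

Put $\nu=\Gamma'_{k+1}$, $V=k^{-1/2}(\nu-k)$, $\omega=\kappa k^{-1/4}$, and $\Delta_n=k^{-3/4}+\varepsilon_n$. By (R2),
$$y^*=Y_\nu+k^{-1/2}(0,0,\mathbf C(\mathcal P_\nu)\zeta).$$
Only the first four rows of $\mathbf C(\mathcal P_\nu)$ matter. They are smooth functions of $Y_\nu=y_0+k^{-1/2}(S-V\mathbf t)+\tilde O(k^{-3/4})$.

Lemmas S2.2 and S2.5, the identities (S2.3), and Taylor's theorem now show that both
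$$T^*(\hat\theta)\qquad\text{and}\qquad k^{1/2}R^*(\theta)/\sigma-\lambda^\top S-\beta_n$$
have the form
$$-rV+\lambda_\mu^\top\mathbf C\zeta+\omega B(V)+k^{-1/2}Q(V,\zeta,S)+\tilde O(\Delta_n),\tag{S3.4}$$
where $|\mathbf C^\top\lambda_\mu|=s$.

Let $\eta_z$ be normal with mean $-rz$ and variance $s^2$, independent of the sample. Let $B_1(z)$ and $B_2(z)$ be the mean and variance of $B(\eta_z)$ given the sample. These functions and their derivatives are $\tilde O(1)$.

**Proposition S3.1.** *The $P^*$-distribution function of a statistic of the form (S3.4) is*
$$\Phi(z)-\omega\phi(z)B_1(z)+\tfrac12\omega^2\{\phi(B_1^2+B_2)\}'(z)+k^{-1/2}\phi(z)\Lambda(z,S)+\tilde O(\Delta_n).\tag{S3.5}$$
*For fixed $z$, its $\Phi(z)$-quantile is $c^*(z)+\tilde O(\Delta_n)$, where*
$$c^*(z)=z+\omega B_1(z)+\tfrac12\omega^2\{zB_2(z)-B_2'(z)\}+k^{-1/2}\Lambda(z,S).$$

*Proof.* Given the sample, $(V,\zeta)\approx[v^3/3+H_1]$. If $\omega B(V)$ is omitted from (S3.4), Lemma S2.4 gives the first and fourth terms of (S3.5).

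Now condition also on $V=v$ and apply that lemma to $\zeta$. Restoring $\omega B(v)$ changes the probability by
$$\Phi\Big(\frac{z+rv-\omega B(v)}s\Big)-\Phi\Big(\frac{z+rv}s\Big)+\tilde O(k^{-3/4}).$$
This is $\tilde O(k^{-1/4})$. We may therefore integrate it against $\phi(v)$, instead of the law of $V$, at a cost $\tilde O(k^{-3/4})$.

Expand to second order in $\omega$. The function $s^{-1}\phi(v)\phi\{(z+rv)/s\}$ is $\phi(z)$ times the density of $\eta_z$ at $v$, which yields the other two terms of (S3.5).

Finally, substitute $z+\omega x_1+\omega^2x_2$ for $z$ in the first three terms of (S3.5), and equate powers of $\omega$. This gives $x_1=B_1(z)$ and $\phi(z)x_2=-\tfrac12(\phi B_2)'(z)$. The fourth term supplies the last term of $c^*$. The expansion has derivative $\phi+o(1)$, so the quantile has the stated form. ∎

*Proof of Theorem 3.2.* The first assertion follows from (S3.3). By (S3.5), the left side of the second is $-\kappa\phi(z)B_1(z)+o_P(1)$.

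For $|v|,|v'|\le l$, $EB(v)$ is $-k^{-1/4}$ times the fractional part of $vk^{1/2}$, and
$$E\{B(v)-B(v')\}^2=|v-v'|+O(k^{-1/2}).$$
Two independent copies of $\eta_z$ are at mean distance $2s/\sqrt\pi$, whatever $z$. Integrating against normal densities and their derivatives in $z$ gives, with errors $O(k^{-1/2})$,
$$k^{1/4}EB_1(z)=-\tfrac12,\qquad EB_2(z)=s/\sqrt\pi,\qquad EB_2'(z)=0,\qquad EB_1(z)^2=\Upsilon(z).\tag{S3.6}$$

The variable $B_1(z)$ is an affine function of the $E_i$, with coefficients at most $k^{-1/4}$ in modulus. By Lindeberg's theorem, $N_n=-B_1(z)/\Upsilon(z)^{1/2}$ is asymptotically standard normal. ∎

*Proof of Theorem 3.3.* For $\iota=\pm1$, consider the events
$$\iota(\lambda^\top S+\beta_n)\le c^*(z)+\tilde O(\Delta_n),\tag{S3.7}$$
and denote their probabilities by $\mathcal C_\iota(z)$. We first show that each coverage has the form $\mathcal C_\iota(z)-\mathcal C_\iota(-z)$.

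* The differences $\hat\theta^*-\theta$ and $\hat p^*(x(p))-p$ have the sign of $R^*(\theta)$. By Proposition S3.1, a percentile limit lies above the true value on an event (S3.7) with $\iota=-1$.
* For the $t$ interval we obtain $\iota=1$, after absorbing the quadratic term of $T(\theta)$ in $\Lambda$.
* For the basic intervals we also obtain $\iota=1$. By Lemma S2.1, their normalized errors are regular with the same gradient as $R$. The proof of Lemma S2.2 and the derivation of (S3.4) therefore apply to them, with the same $\lambda$ and $\beta_n$.

The two sides of (S3.7) are dependent, because both involve $\mathcal E=(E_i:k_-<i\le k_+)$. To separate this dependence, let
$$V'=k_+^{1/2}\log(k_+/\Gamma_{k_++1}),\qquad W'=(V',\zeta_{k_-}).$$
By (K2), $V'$, $\zeta_{k_-}$ and $\mathcal E$ are independent, and $W'\approx[v^3/6-v+H_1]$.

In what follows, sums are over $k_-<i\le k_+$. From $\tau_{k_-+1}=\tau_{k_++1}+\sum E_i/i$ we get
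$$k^{1/2}\tau_{k_-+1}=l+V'+k^{-1/2}\sum(E_i-1)+\tfrac12k^{-1/2}(l^2-lV')+\tilde O(k^{-3/4}).$$
Insert this in (S2.5) with $i=k_-$, and subtract Lemma S2.5 with $v=-l$. The terms $l\mathbf t$ cancel. Writing $\mathbf G(w_0,w')=w_0\mathbf t+(0,0,\mathbf Cw')$, we find
$$S=\mathbf GW'+\tilde O(k^{-1/4}),\qquad \lambda^\top S=e^\top W'+k^{-1/4}\Xi+k^{-1/2}\Pi(W')+\tilde O(k^{-3/4}).$$
Here $\Pi$ is a nonrandom polynomial with $\tilde O(1)$ coefficients, and
$$\Xi=k^{-1/4}\sum\big(r+\kappa\mathbf 1\{i\le k\}\big)(E_i-1).$$

Condition on $\mathcal E$, which fixes $\Xi,B_1,B_2$. For bounded $t$, apply Lemma S2.4 to the two events $\{\iota\lambda^\top S\le t+c^*(z)-z\}$ and $\{\iota\lambda^\top S\le t\}$. The terms arising from $\Pi$ and from the law of $W'$ agree up to $\tilde O(k^{-3/4})$. With $B_1,B_2,B_2'$ evaluated at $z$, the difference of the two conditional probabilities is
$$\phi(t)\Big[\omega B_1+\tfrac12\omega^2(zB_2-B_2')-\tfrac12t\omega^2B_1^2+\iota t\omega k^{-1/4}B_1\Xi+k^{-1/2}E\{\Lambda(z,\mathbf GN)\mid\iota e^\top N=t\}\Big]+\tilde O(k^{-3/4}).\tag{S3.8}$$
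The random variables in (S3.8) have moments of each order bounded by powers of $\log k$. We may therefore take expectations and ignore negligible events.

By (S2.5) with $i=k$, we have $S=\mathbf GW+k^{-1/2}Q(W)+\tilde O(k^{-1})$. So the second event has unconditional probability
$$\Phi(t)+k^{-1/2}\phi(t)\Lambda(t)+\tilde O(k^{-1}).$$

It remains to compute $E(B_1\Xi)$. For $|v|\le l$, up to $O(k^{-1/2})$, $E\{B(v)\Xi\}$ equals $rv$ if $v>0$ and $(r+\kappa)v$ if $v<0$. Hence
$$E\{B_1(z)\Xi\}=-(r+\tfrac12\kappa)rz-\tfrac12\kappa E|\eta_z|+O(k^{-1/2}).\tag{S3.9}$$

Now take $t=z-\iota\beta_n\pm\Delta_n(\log k)^C$, which brackets (S3.7). In the terms of order $k^{-1/2}$, replacing $t$ by $z$ costs $\tilde O(\Delta_n)$. Using (S3.6) and (S3.9), we obtain
$$\mathcal C_\iota(z)=\Phi(z-\iota\beta_n)+k^{-1/2}\phi(z)\Big[\kappa^2z\Big\{\frac s{\sqrt\pi}-\frac{1+\iota}2E|\eta_z|\Big\}+\Lambda(z)\Big]+\tilde O(\Delta_n).$$

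Both $\Lambda(z)$ and $E|\eta_z|$ are even in $z$. In $\mathcal C_\iota(z)-\mathcal C_\iota(-z)$, the polynomial therefore cancels and the other term doubles. The expression in braces is $s/\sqrt\pi$ for $\iota=-1$ and $-\Upsilon(z)$ for $\iota=1$. ∎

### S3.3 The normal intervals

*Proof of Theorem 3.4.* Part (i) follows from (S3.3), because $\Lambda$ is even and $k^{-1/2}\beta_n=O(A_n)$.

In part (ii), $w_\gamma(d)=\tilde O(1)$. By Lemma S2.1(c), each of the two statistics equals $\pm\sigma(1+\gamma^2)^{-1/2}T(\theta)+\tilde O(k^{-1/2})$. By (S3.3) and (A.2), the coverage is
$$2\Phi\{z(1+\gamma^2)^{1/2}/\sigma\}-1+O(k^{-c'})$$
for some $c'>0$.

For $\gamma>0$, the variables $Z-1$ and $I_-(Z)=Z^2/2-2Z+1$ are centred and orthonormal. Also $h_\gamma(d)/\dot h_\gamma(d)=1/L+O(L^{-2})$ and $1/w_\gamma(d)=O(1/L)$. Hence
$$\sigma^2=1+\gamma^2+2(\gamma-1)/L+O(L^{-2}).$$
Since $k^{-c'}=O(L^{-2})$, a Taylor expansion of $\Phi$ completes the proof. ∎
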